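\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Confidence intervals for the Hurst parameter of a fractional Brownian motion
with lengths of optimal order over the whole range $(0,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct non-asymptotic confidence intervals for the Hurst parameter $H$ whose length adapts to $H$.
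Let $n$ be the sample size, $1-\alpha$ the level and $L=\log(2/\alpha)$.
When the scaling coefficient is unknown, the length is at most of order
$\min\{\sqrt{HL/n}+L/n,\,(1-H)L\}$, uniformly in $H\in(0,1)$, in place of the order $\sqrt{L/n}$ obtained by Breton and Coeurjolly.
A corresponding bound holds when the scaling coefficient is known.
The observation sites may be placed arbitrarily, in any dimension.
For equally spaced sites, both bounds are shown to be optimal up to a constant factor at every value of $H$.
\end{abstract}

\tableofcontents

\section{Introduction}

The fractional Brownian motion (fBm) of \cite{MVN} is the centered Gaussian process $B_H$ such that $B_H(0)=0$ and
\begin{equation}\label{eq:model}
\EE\big(B_H(s)-B_H(t)\big)^2=C^2|s-t|^{2H}.
\end{equation}
The Hurst parameter $H\in(0,1)$ governs the roughness of the paths and the memory of the increments, and $C>0$ is a scaling coefficient.
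With $s,t\in\RR^d$, the same formula defines the fractional Brownian field.
Small values of $H$ have attracted particular attention since \cite{GJR} reported them in volatility data.

This paper is about confidence intervals for $H$ whose level is guaranteed at a finite sample size.
The first ones are due to \cite{BNP}, who assumed that $C$ and a bound $H^\star<1$ on $H$ are known.
Both assumptions were removed by \cite{BC}, whose two main results can be summarized as follows.

\begin{proposition}[Breton and Coeurjolly]\label{prop:BC}
Let an fBm be observed at the times $i/n$, $0\le i<n$, and fix $\alpha\in(0,1)$.
Whether $C$ is known or not, there is an explicit interval which contains $H$ with probability at least $1-\alpha$, for all $H\in(0,1)$.
As $n\to\infty$, its length is equivalent to $k_1/(\sqrt n\log n)$ if $C$ is known and to $k_2/\sqrt n$ if $C$ is unknown, where $k_1,k_2$ do not depend on $H$.
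\end{proposition}

\cite{KM} extended this approach to other Gaussian processes sampled on a regular grid.
For fixed $H$, the two rates cannot be improved, see \cite{CI} and \cite{BF}.
Irregular sites have been studied from an asymptotic point of view, for instance by \cite{Beg}, \cite{Loh}, \cite{LSW} and in the preprint \cite{Uni}.

Although the level in Proposition~\ref{prop:BC} is guaranteed on the whole of $(0,1)$, limit theorems at a fixed $H$ do not say how short an interval can be for a given triple $(n,H,\alpha)$.
We answer this question up to a constant factor. Throughout, $L=\log(2/\alpha)$ and
\begin{align*}
\ell_n^{std}(H,\alpha)&=\min\Big\{\sqrt{\frac{HL}{n}}+\frac Ln,\ \ \frac1{\log n}\sqrt{\frac Ln},\ \ (1-H)\sqrt{\frac Ln}\Big\},\\
\ell_n^{gen}(H,\alpha)&=\min\Big\{\sqrt{\frac{HL}{n}}+\frac Ln,\ \ (1-H)L\Big\}.
\end{align*}
The contributions are the following.
\begin{itemize}
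\item We give intervals of level $1-\alpha$ whose length is at most of order $\ell_n^{std}$ when $C$ is known (Proposition~\ref{prop:std}) and $\ell_n^{gen}$ when $C$ is unknown (Proposition~\ref{prop:gen}).
No information on $H$ is used. In both cases, the endpoints satisfy
\[
\sqrt{H^{\sup}}-\sqrt{H^{\inf}}\le K\sqrt{L/n}\qquad\text{almost surely}.
\]
\item These results hold for every set of $n$ sites in $\RR^d$ (in $[0,1]^d$ when $C$ is known), with constants that depend on $d$ only.
\item On the regular grid, and for $L\le n/\log^2n$, no interval of level $1-\alpha$ has a length of smaller order, even at a single value of $H$ (Proposition~\ref{prop:lower}).
\end{itemize}
For fixed $\alpha$, the optimal orders are thus as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & range of $H$ & length\\
\hline
$C$ known & $H\le 1/n$ & $1/n$\\
 & $1/n\le H\le 1/\log^2n$ & $\sqrt{H/n}$\\
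 & $1/\log^2n\le H\le 1-1/\log n$ & $1/(\sqrt n\log n)$\\
 & $H\ge1-1/\log n$ & $(1-H)/\sqrt n$\\
\hline
$C$ unknown & $H\le 1/n$ & $1/n$\\
 & $1/n\le H\le 1-1/\sqrt n$ & $\sqrt{H/n}$\\
 & $H\ge 1-1/\sqrt n$ & $1-H$\\
\hline
\end{tabular}
\end{center}
The gain over the rates of Proposition~\ref{prop:BC} reaches a power of $n$.
To our knowledge, the optimal orders near the ends of $(0,1)$ had not been identified, even for the regular grid.

Here is an informal explanation.
As $H\to0$, the sampled path looks like a white noise up to an additive constant \citep{BMNZ}, while its local averages reveal a logarithmically correlated field \citep{NR}.
For small $H$, a contrast between sums of $N$ neighbouring values therefore has a variance roughly proportional to $N+HN^2$.
Each group of about $1/H$ sites then measures $\log H$ with an error of order one, and there are about $nH$ such groups.
Filters with a bounded number of coefficients, such as the dilated filters of \cite{BC}, miss this effect.
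As $H\to1$, the path is close to a random straight line, and comparing its slope with its local fluctuations gives $1-H$ up to a random factor.

Section~\ref{sec:conc} contains the concentration inequality that we need.
The filters are built and studied in Section~\ref{sec:filters}, and the intervals in Section~\ref{sec:IC}.
Section~\ref{sec:opt} gives the lower bounds and a discussion.
Two spectral estimates are postponed to Appendix~\ref{app}.

\section{A concentration inequality}\label{sec:conc}

We average logarithms of filtered values, as is done for instance by \cite{SPT}.
With this choice, the difference between our statistics at two candidate values of $H$ is not random.
Let $X$ be a standard Gaussian variable, and put $e_0=\EE\log X^2$ and $\varphi(y)=\max(6\sqrt y,8y)$.

\begin{proposition}\label{prop:conc}
Let $(X_1,\dots,X_m)$ be a centered Gaussian vector with unit variances, and let $\kappa$ be the largest eigenvalue of its covariance matrix. For all $s>0$,
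\[
\PP\Big(\Big|\frac1m\sum_{i=1}^m\log X_i^2-e_0\Big|>\varphi\Big(\frac{\kappa s}m\Big)\Big)\le 2e^{-s}.
\]
\end{proposition}

\begin{proof}
Theorem~1(i) of \cite{CDP} states that, if the covariance matrix of such a vector is at most $\kappa$ times the identity, then
$\EE\prod_if_i(X_i)\le\prod_i(\EE f_i(X_i)^\kappa)^{1/\kappa}$ for all measurable $f_i\ge0$.

Put $\zeta_i=\log X_i^2-e_0$.
Since $\EE|X|^{2u}=2^u\Gamma(\frac12+u)/\Gamma(\frac12)$, the second derivative of $u\mapsto\log\EE e^{u\zeta_1}$ is $\sum_{k\ge0}(k+\frac12+u)^{-2}$.
This is less than $18$ for $|u|\le1/4$.
Hence $\EE\exp(\frac u\kappa\sum_i\zeta_i)\le\exp(9mu^2/\kappa)$ for these $u$.
Markov's inequality with $|u|=\min(x/18,1/4)$ gives
\[
\PP\Big(\Big|\frac1m\sum_i\zeta_i\Big|>x\Big)\le2\exp\Big(-\frac m\kappa\min\Big(\frac{x^2}{36},\frac x8\Big)\Big),
\]
and we take $x=\varphi(\kappa s/m)$.
\end{proof}

\section{Applications to filtered fractional Brownian motion}\label{sec:filters}

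\subsection{Notation}

Let $B_H$ be the field \eqref{eq:model} on $\RR^d$.
The letters $K$ and $c$ denote positive constants which may change from line to line and \emph{depend only on $d$}.
We write $x\asymp y$ when $cy\le x\le Ky$.
The closed ball of center $z$ and radius $r$ is $\bar B(z,r)$.
A set is $\sigma$-separated if its points are at mutual distances at least $\sigma$.
We fix a smooth function $\chi:\RR^d\to[0,1]$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$.
We put $p=d+2$, and we let $q$ be the dimension of the space of polynomials of degree less than $p$.

Adapting the terminology of \cite{IL} and \cite{Coe}, we call \emph{filter} a nonzero, finitely supported family of reals $a=(a_t)_{t\in\RR^d}$ with zero sum.
We write $a(f)=\sum_ta_tf(t)$ and $\hat a(\xi)=\sum_ta_te^{i\xi\cdot t}$.
The filter has \emph{order $p$} if $a(f)=0$ for all polynomials $f$ of degree less than $p$.
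The filtered values $V^a=a(B_H)$ satisfy
\[
\EE V^aV^b=C^2\pi_H(a,b),\qquad \pi_H(a,b)=-\frac12\sum_{s,t}a_sb_t|s-t|^{2H}.
\]
Let $v_a(H)=\pi_H(a,a)$, and let $\rho_H(a,b)$ be the correlation of $V^a$ and $V^b$.
Dilating the support by a factor $\lambda$ multiplies $v_a(H)$ by $\lambda^{2H}$.
For a finite family $\cF$ of filters, $\kappa_\cF(H)$ is the largest eigenvalue of $(\rho_H(a,b))_{a,b\in\cF}$.

Let $Z$ be a standard Gaussian vector in $\RR^d$, and set
\[
G_a(x)=\sum_{s,t}a_sa_te^{-x|s-t|^2}=\EE|\hat a(\sqrt{2x}\,Z)|^2\ge0,\qquad \gamma_H=\frac H{\Gamma(1-H)}.
\]
The identity $|t|^{2H}=\gamma_H\int_0^\infty(1-e^{-x|t|^2})x^{-1-H}dx$ and Fubini's theorem give
\begin{equation}\label{eq:rep}
v_a(H)=\frac{\gamma_H}2\int_0^\infty G_a(x)\,x^{-1-H}dx=c_H\int_{\RR^d}|\hat a(\xi)|^2|\xi|^{-d-2H}d\xi>0,
\end{equation}
where $c_H=2^{2H-1}\pi^{-d/2}\Gamma(H+d/2)\gamma_H$.
Since $\Gamma(1-H)=\Gamma(2-H)/(1-H)$,
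\begin{equation}\label{eq:gamma}
c_H\asymp\gamma_H\asymp H(1-H),\qquad \Big|\frac{d}{dH}\log\frac{\gamma_H}H+\frac1{1-H}\Big|\le1 .
\end{equation}

Let $\|F\|^2=\sum_{|\beta|\le p}\int|\partial^\beta F|^2$.
We have $d+2H\le2p$, so Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:rep} show that, for every filter $a$ and every smooth $F$ with $\|F\|<\infty$,
\begin{equation}\label{eq:dual}
\gamma_H|a(F)|^2\le Kv_a(H)\|F\|^2 .
\end{equation}
Suppose that $a$ has order $p$ and is supported in $\bar B(0,1)$.
Given a smooth $f$, we may subtract its Taylor polynomial of degree $p-1$ at $0$ and then multiply by $\chi$, without changing $a(f)$.
Thus \eqref{eq:dual} yields
\begin{equation}\label{eq:taylor}
\gamma_H|a(f)|^2\le Kv_a(H)\max_{|\beta|=p}\ \sup_{\bar B(0,2)}|\partial^\beta f|^2 .
\end{equation}
The constants in \eqref{eq:dual} and \eqref{eq:taylor} depend neither on $H$ nor on the number of coefficients of $a$.

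\subsection{Bounds on the correlations, uniform in $H$}

\begin{lemma}\label{lem:corr}
Let $a$ be a filter of order $p$ supported in $\bar B(z,r)$, and let $b$ be a filter supported in $\{t:|t-z|\ge Rr\}$, where $R>0$.
Then $|\rho_H(a,b)|\le KR^{-d-1}$ for all $H\in(0,1)$.
\end{lemma}

\begin{proof}
We may assume that $z=0$, $r=1$ and $R\ge8$.
For $3\le|\beta|\le2p$, the function $\partial^\beta|x|^{2H}$ is homogeneous of degree $2H-|\beta|$.
On the unit sphere, it is a polynomial in $H$ with bounded coefficients, which vanishes at $H=0$ and at $H=1$.
Its modulus is therefore at most $K\gamma_H|x|^{2H-|\beta|}$.
By \eqref{eq:taylor}, the function $U(y)=-\frac12\sum_sa_s|s-y|^{2H}$ satisfies
\[
|\partial^\beta U(y)|^2\le K\gamma_Hv_a(H)\,|y|^{4H-2p-2|\beta|},\qquad |y|\ge4,\quad|\beta|\le p.
\]
Put $F(y)=U(Ry)(1-\chi(2y))$.
Since $2p-4H\ge2d$, we get $\|F\|^2\le K\gamma_Hv_a(H)R^{4H-2p}$.
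Moreover $\pi_H(a,b)=b(U)=\sum_tb_tF(t/R)$.
Applying \eqref{eq:dual} to the filter $b$ dilated by $1/R$, we find
$\pi_H(a,b)^2\le KR^{2H-2p}v_a(H)v_b(H)$, and $p-H\ge d+1$.
\end{proof}

The supports of the filters are chosen by a greedy procedure.
It is a variant of the quorum clustering of \cite{CDHKS}, with buffer zones in the spirit of the decompositions of \cite{GNY}.
Let $E\subset\RR^d$ be finite, let $N\ge2$ be an integer, and put $E_1=E$.
As long as $|E_i|\ge N$, choose $z_i\in E_i$ and $r_i>0$, with $r_i$ as small as possible, such that $\bar B(z_i,r_i)$ contains at least $N$ points of $E_i$.
Let $Q_i$ consist of $N$ of these points, and put $E_{i+1}=E_i\setminus\bar B(z_i,2r_i)$.
We call $Q_1,Q_2,\dots$ the \emph{$N$-clusters} of $E$. They are disjoint, and $r_1\le r_2\le\cdots$.

\begin{lemma}\label{lem:clusters}
Let $x\ge1$.
\begin{enumerate}
\item A ball of radius $xr_i$ contains at most $(3x)^dN$ points of $E_i$.
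Hence each step removes at most $6^dN$ points, and there are at least $\lfloor|E|/(6^dN)\rfloor$ clusters.
\item At most $1+(15x)^d$ clusters $Q_k$ with $k>i$ meet $\bar B(z_i,xr_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take a maximal $r_i$-separated subset of the points of $E_i$ in the ball.
By comparison of volumes, it has at most $(1+2x)^d$ elements.
The open balls of radius $r_i$ around these elements cover the points in question.
By the minimality of $r_i$, each of them contains fewer than $N$ points of $E_i$.

2. Let $Q_k$ meet $\bar B(z_i,xr_i)$.
If $r_k<2xr_i$, then $Q_k\subset E_i\cap\bar B(z_i,5xr_i)$, and by item~1 this happens for at most $(15x)^d$ indices $k$.
If $r_k\ge2xr_i$, then $\bar B(z_i,xr_i)\subset\bar B(z_k,2r_k)$, so that no later cluster meets $\bar B(z_i,xr_i)$.
\end{proof}

\begin{proposition}\label{prop:select}
For $1\le i\le m$, let $a^i$ be a filter of order $p$ supported in $Q_i$.
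One can select a family $\cF$ of at least $m/2$ of these filters such that $\sup_{H\in(0,1)}\kappa_\cF(H)\le K$.
The constant does not depend on $N$.
\end{proposition}

\begin{proof}
For $i<k$, put $w_{ik}=w_{ki}=(r_i/\mathrm{dist}(z_i,Q_k))^{d+1}$, and put $w_{ii}=0$.
Lemma~\ref{lem:corr} gives $|\rho_H(a^i,a^k)|\le Kw_{ik}$ for $i\ne k$.
Item~2 of Lemma~\ref{lem:clusters}, used with $x=2^l$, gives $\sum_{k>i}w_{ik}\le K\sum_{l\ge1}2^{ld}2^{-l(d+1)}\le K$.
The entries of $(w_{ik})$ thus add up to at most $Km$.
Keep the $\lceil m/2\rceil$ indices with the smallest row sums.
Each of these sums is at most $2K$, and the largest eigenvalue of a symmetric matrix does not exceed its largest absolute row sum.
\end{proof}

\subsection{Pair filters and block filters}

We need two kinds of filters whose variances depend on $H$ in different ways.

Let $Q$ be a set of $2q$ points.
Remove a closest pair $(s_1,t_1)$, then a closest pair $(s_2,t_2)$ among the remaining points, and so on.
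A \emph{pair filter} on $Q$ is a filter of order $p$ of the form $a(f)=\sum_{i=1}^qw_i(f(s_i)-f(t_i))$.
One exists, because the $q$ coefficients are subject to $q-1$ linear conditions.

\begin{lemma}\label{lem:pair}
If $a$ is a pair filter on a set of diameter at most $2r$, then for all $H\in(0,1)$
\[
(\log v_a)'(H)\le2\log r-\frac1{1-H}+K .
\]
\end{lemma}

\begin{proof}
By dilation and translation, assume that $2r=1$ and $0\in Q$.
Applying \eqref{eq:taylor} to $f(t)=e^{i\xi\cdot t}$, we get $\gamma_HG_a(x)\le Kv_a(H)x^p$.
Differentiating \eqref{eq:rep} and using \eqref{eq:gamma},
\[
(\log v_a)'(H)\le\frac{\gamma_H'}{\gamma_H}+K\int_0^1x^{p-1-H}\log\frac1x\,dx\le\frac1H-\frac1{1-H}+K.
\]
This proves the lemma for $H\ge1/(4q)$.

Let now $H<1/(4q)$.
Put $l_i=|s_i-t_i|$, $\lambda_i=\log(1/l_i)$ and $y_i=|w_i|l_i^H$, so that $\lambda_1\ge\dots\ge\lambda_q\ge0$.
Then $v_a=\sum_iy_i^2+2\sum_{i<k}w_iw_kc_{ik}$, where $c_{ik}(H)$ is the sum of two terms $\pm\frac12(|s_i-z|^{2H}-|t_i-z|^{2H})$, with $z=s_k$ and $z=t_k$.
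By the choice of the pairs, each term equals $\pm H\int_Ix^{2H-1}dx$ for an interval $I\subset[l_i,1]$ of length at most $l_i$. Hence
\[
|c_{ik}|\le2Hl_i^{2H},\qquad |c_{ik}'|\le2l_i^{2H}(1+2H\lambda_i).
\]
Note that $|w_iw_k|l_i^{2H}=y_iy_ke^{-H(\lambda_i-\lambda_k)}$.
The first bound gives $v_a\ge(1-2Hq)\sum_iy_i^2\ge\frac12\sum_iy_i^2$.
Since $e^{-x}(1+2x)\le2$ for $x\ge0$, the second gives
\[
|w_iw_kc_{ik}'|\le4y_iy_k(1+H\lambda_k)\le4y_iy_k\big(1+H\sqrt{\lambda_i\lambda_k}\big).
\]
Therefore
\[
v_a'\le-2\sum_i\lambda_iy_i^2+4q\sum_iy_i^2+4Hq\sum_i\lambda_iy_i^2\le4q\sum_iy_i^2\le8q\,v_a .
\]
This is enough, as $1/(1-H)\le2$ in the present case.
\end{proof}

Let next $Q$ be a set of $(q+1)6^dN$ points, with $N\ge2$.
By Lemma~\ref{lem:clusters}, it has at least $q+1$ $N$-clusters $Q_1,\dots,Q_{q+1}$.
An \emph{$N$-block filter} on $Q$ is a filter of order $p$ of the form $b=\sum_{i=1}^{q+1}\beta_i\ind_{Q_i}$.
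One exists, because there are $q$ linear conditions.
The term $1/(2H)$ in the next lemma is what shortens the intervals for small $H$.

\begin{lemma}\label{lem:block}
There is an integer $N_*\ge1$, depending only on $d$, with the following property.
If $b$ is an $N$-block filter on a $\sigma$-separated set, then for all $H\in(0,1)$
\[
(\log v_b)'(H)\ge2\log\sigma-\frac1{1-H}-K+\frac1{2H}\ind_{\{HN\ge N_*\}} .
\]
\end{lemma}

\begin{proof}
Choose $\sigma_0=\sigma_0(d)\ge1$ so large that $\sum_{t\ne s}e^{-|s-t|^2}\le1/2$ for every point $s$ of every $\sigma_0$-separated set.
By dilation and homogeneity, assume that $\sigma=\sigma_0$ and $\sum_tb_t^2=N\sum_i\beta_i^2=1$.
Then $|G_b(x)-1|\le\frac12e^{1-x}$ for $x\ge1$.
By \eqref{eq:rep}, the function $u(H)=2Hv_b(H)/\gamma_H$ can be written as $u=1+HD+e$, with
\[
D(H)=\int_0^1G_b(x)x^{-1-H}dx,\qquad e(H)=H\int_1^\infty(G_b(x)-1)x^{-1-H}dx .
\]
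The function $D$ is nonnegative and nondecreasing.
We have $|e|\le1/2$, and also $|e'|\le1/2$ because $1+\log x\le x$.
Hence $u\ge1/2$ and $u'\ge D-1/2$, so that $u'/u\ge D/u-1$.
If $u\ge3$, then $HD\ge u-3/2\ge u/2$. We have shown that
\[
(\log u)'(H)\ge-1+\frac1{2H}\ind_{\{u(H)\ge3\}} .
\]
In view of \eqref{eq:gamma}, it only remains to prove that $u(H)\ge cHN$.

Let $\chi_i=\chi((\cdot-z_i)/r_i)$, where $z_i$ and $r_i$ are attached to the cluster $Q_i$.
This function equals $1$ on $Q_i$ and vanishes on $Q_k$ for $k>i$.
With $y=\max_i|b(\chi_i)|$, we get $|\beta_i|\le y/N+\sum_{k<i}|\beta_k|$, whence $|\beta_i|\le2^{i-1}y/N$.
As $N\sum_i\beta_i^2=1$, it follows that $y^2\ge cN$.
On the other hand, $r_i\ge\sigma_0\ge1$, and \eqref{eq:dual} gives after dilation
$\gamma_Hb(\chi_i)^2\le Kr_i^{-2H}v_b(H)\le Kv_b(H)$.
Thus $u(H)\ge cHy^2\ge cHN$.
\end{proof}

\section{Confidence intervals for the Hurst parameter}\label{sec:IC}

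The field $B_H$ is observed on an arbitrary set $T\subset\RR^d$ of $n$ points.
The filters are built from $T$ in three steps. The constant $M=M(d)\ge1$ is fixed just after.
\begin{enumerate}
\item Take the first $m=\lfloor n/(4q6^d)\rfloor$ of the $2q$-clusters of $T$, and put $r=r_m$.
Choose a pair filter on each of them. Let $\cA$ be the family selected by Proposition~\ref{prop:select}.
\item The set $E_m$ of this clustering has at least $n/2$ points.
Let $T'$ be a maximal $Mr$-separated subset of $E_m$.
The balls of radius $Mr$ around $T'$ cover $E_m$, so Lemma~\ref{lem:clusters} gives $|T'|\ge n/(4q(3M)^d)$.
\item Put $N_j=2^{j+2}N_*$, and let $J$ be the largest integer such that $(q+1)36^dN_J\le|T'|$.
For $0\le j\le J$, form the $(q+1)6^dN_j$-clusters of $T'$. There are at least $2^{J-j}$ of them.
Choose an $N_j$-block filter on each, and let $\cB_j$ be the family selected by Proposition~\ref{prop:select}.
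\end{enumerate}
We assume that $n\ge n_0(d)$, with $n_0$ large enough to ensure $m\ge1$ and $J\ge0$. Then
\begin{equation}\label{eq:sizes}
cn\le2^J\le n,\qquad|\cA|\ge cn,\qquad|\cB_j|\ge cn2^{-j},\qquad \kappa_\cA\le K,\qquad\kappa_{\cB_j}\le K .
\end{equation}

For a family $\cF$ and $h\in(0,1)$, define
\[
S_\cF(h)=\frac1{|\cF|}\sum_{a\in\cF}\log\frac{(V^a)^2}{v_a(h)}-e_0,\qquad
x_\cF(h,s)=\varphi\Big(\frac{\kappa_\cF(h)\,s}{|\cF|}\Big).
\]
When $h=H$, each $S_\cF(h)$ is an unbiased estimator of $\log C^2$.
By Lemmas~\ref{lem:pair} and~\ref{lem:block}, the derivative of $S_\cA-S_{\cB_j}$ is at least $2\log M-K+\frac1{2h}\ind_{\{hN_j\ge N_*\}}$, with $K$ independent of $M$.
We fix $M$ such that $2\log M\ge K$, and obtain
\begin{equation}\label{eq:slope}
(S_\cA-S_{\cB_j})'(h)\ge\frac1{2h}\ind_{\{h\ge2^{-j-2}\}},\qquad h\in(0,1).
\end{equation}

Let $s^*,t^*$ be two points of $T$ at maximal distance, and put $j(h)=\min\{J,\lfloor\log_2(1/h)\rfloor\}$.
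Define $\cR_\alpha$ as the set of all $(h,\theta)\in(0,1)\times\RR$ such that
\begin{align}
|S_\cA(h)-\theta|&\le x_\cA(h,L+2),\label{R1}\\
|S_{\cB_j}(h)-\theta|&\le x_{\cB_j}\big(h,L+2+j(h)-j\big)\qquad\text{for }0\le j\le j(h),\label{R2}\\
\big(B_H(s^*)-B_H(t^*)\big)^2&\le2(L+2)\,e^\theta\,|s^*-t^*|^{2h}.\label{R3}
\end{align}
In \eqref{R2}, the way the error probability is shared between the block sizes depends on the candidate $h$.
This avoids any loss due to the number of block sizes.

\begin{lemma}\label{lem:region}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item For all $H$ and $C$, $\PP\big((H,\log C^2)\in\cR_\alpha\big)\ge1-\alpha$.
\item If $(h_1,\theta_1)$ and $(h_2,\theta_2)$ belong to $\cR_\alpha$, then $|\sqrt{h_2}-\sqrt{h_1}|\le K\sqrt{L/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Apply Proposition~\ref{prop:conc} to \eqref{R1} and \eqref{R2}, and the bound $\PP(X^2>2s)\le2e^{-s}$ to \eqref{R3}.
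The probability that one of the conditions fails is at most $2e^{-L-2}(2+\sum_{k\ge0}e^{-k})\le\alpha$.

2. Let $h_1<h_2$, and let $K_1$ be a large constant.
The claim is clear if $nh_2\le K_1L$, so assume that $nh_2>K_1L$.
Recall that $L\ge\log2$.
For $K_1$ large, \eqref{eq:sizes} gives $h_2>2^{-J}$, so that $j=j(h_2)$ satisfies $2^{-j-1}<h_2\le2^{-j}$.
The integer $k=j(h_1)-j$ is nonnegative, and $2^k\le2^{J-j}\le2nh_2$.

Use \eqref{R1} and \eqref{R2}, with this $j$, at both points.
Together with \eqref{eq:sizes}, they bound $|S_\cA-S_{\cB_j}|$ at $h_1$ and at $h_2$ by $K(\sqrt y+y)$, where $y=(L+k)/(nh_2)$.
Integrating \eqref{eq:slope} over $[h_1,h_2]$ gives
\begin{equation}\label{eq:key}
\frac12\log\frac{h_2}{\max(h_1,h_2/2)}\le K(\sqrt y+y).
\end{equation}
Now $y\le1/K_1+\log_2(2nh_2)/(nh_2)$ and $nh_2\ge K_1\log2$.
For $K_1$ large, we thus have $y\le1$, and the right-hand side of \eqref{eq:key} is less than $\frac12\log2$.
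This forces $h_1>h_2/2$, and then $k\le1$. Using \eqref{eq:key} again,
\[
1-\sqrt{h_1/h_2}\le\tfrac12\log(h_2/h_1)\le K\sqrt{L/(nh_2)} .
\]
Multiplying by $\sqrt{h_2}$ ends the proof.
\end{proof}

The two intervals are obtained from a section and from a projection of $\cR_\alpha$.
In each case, $H^{\inf}$ and $H^{\sup}$ denote the endpoints and $\mu_n$ the length.
An empty interval has length zero, and the statements about its endpoints are void.
As $\cR_\alpha$ is defined by Borel conditions, these quantities are measurable on the completed probability space.

\subsection{Known scaling coefficient}

Dividing the data by $C$, we may take $C=1$.
Let $I_n^{std}(\alpha)$ be the smallest closed interval containing $\{h:(h,0)\in\cR_\alpha\}$.

\begin{proposition}\label{prop:std}
There are constants $K$ and $n_0$, depending only on $d$, such that the following holds for every set $T\subset[0,1]^d$ of $n\ge n_0$ points, every $\alpha\in(0,1)$ with $L\le n$, and every $H\in(0,1)$.
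\begin{enumerate}
\item $\PP(H\in I_n^{std}(\alpha))\ge1-\alpha$.
\item Almost surely,
\[
\sqrt{H^{\sup}}-\sqrt{H^{\inf}}\le K\sqrt{\frac Ln}\qquad\text{and}\qquad
\mu_n\le K\sqrt{\frac Ln}\,\min\Big\{\frac1{\log n},\,1-H^{\sup}\Big\}.
\]
\item Whenever $H\in I_n^{std}(\alpha)$, we have $\mu_n\le K\ell_n^{std}(H,\alpha)$.
\end{enumerate}
\end{proposition}

\begin{remark}
On the regular grid, the interval of \cite{BC} already accounts for the last two terms of $\ell_n^{std}$.
The improvement comes from the first term, which for fixed $\alpha$ takes over when $H$ is below the order $1/\log^2n$.
\end{remark}

\begin{proof}
Item~1 and the first bound of item~2 follow from Lemma~\ref{lem:region}.
The set $T'\subset[0,1]^d$ is $r$-separated and has at least $cn$ points, so $r\le Kn^{-1/d}$.
After enlarging $n_0$, Lemma~\ref{lem:pair} gives $S_\cA'(h)\ge d^{-1}\log n+1/(1-h)$.
If $(h_1,0)$ and $(h_2,0)$ are in $\cR_\alpha$ and $h_1<h_2$, then \eqref{R1} and \eqref{eq:sizes} imply
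\[
\frac{h_2-h_1}d\log n+\log\Big(1+\frac{h_2-h_1}{1-h_2}\Big)\le K\sqrt{L/n}.
\]
Since $L\le n$, the second bound of item~2 follows.

If $H$ lies in the interval, then $1-H^{\sup}\le1-H$. Moreover, the first bound of item~2 gives
\begin{equation}\label{eq:root}
\mu_n=\big(\sqrt{H^{\sup}}-\sqrt{H^{\inf}}\big)\big(\sqrt{H^{\sup}}+\sqrt{H^{\inf}}\big)\le K\big(\sqrt{HL/n}+L/n\big).
\end{equation}
This proves item~3.
\end{proof}

\subsection{Unknown scaling coefficient}

Let $I_n^{gen}(\alpha)$ be the smallest closed interval containing $\{h:(h,\theta)\in\cR_\alpha\text{ for some }\theta\}$.
It does not change when the data are multiplied by a nonzero constant.

\begin{proposition}\label{prop:gen}
There are constants $K$ and $n_0$, depending only on $d$, such that the following holds for every set $T\subset\RR^d$ of $n\ge n_0$ points and all $\alpha\in(0,1)$, $H\in(0,1)$, $C>0$.
\begin{enumerate}
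\item $\PP(H\in I_n^{gen}(\alpha))\ge1-\alpha$.
\item Almost surely, $\sqrt{H^{\sup}}-\sqrt{H^{\inf}}\le K\sqrt{L/n}$.
\item If $L\le n$, then for all $x\ge1$
\[
\PP\Big(H\in I_n^{gen}(\alpha)\ \text{ and }\ \mu_n\le Kx\,\ell_n^{gen}(H,\alpha)\Big)\ge1-\alpha-x^{-1/2}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
The compact intervals $I_n^{gen}(\alpha)$ grow as $\alpha$ decreases, so the nonempty ones have a smallest common point $\widehat H$.
Items~1 and~2 give $\PP(|\widehat H^{1/2}-H^{1/2}|>K\sqrt{s/n})\le2e^{-s}$ for all $s>0$.
In particular,
\[
\EE(\widehat H-H)^2\le K\Big(\frac Hn+\frac1{n^2}\Big)
\]
for all $H$, all $C$ and all sets of sites.
\end{remark}

\begin{proof}
Items~1 and~2 follow from Lemma~\ref{lem:region}.
For item~3, put $\theta_0=\log C^2$ and
\[
X=\frac{B_H(s^*)-B_H(t^*)}{C|s^*-t^*|^H},
\]
which is a standard Gaussian variable.
With probability at least $1-\alpha-x^{-1/2}$, we have both $(H,\theta_0)\in\cR_\alpha$ and $X^2\ge1/x$.
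We work on this event, on which \eqref{eq:root} holds.

Let $(h,\theta)\in\cR_\alpha$ with $h<H$. Condition \eqref{R3} reads
\[
\log X^2\le\log(2L+4)+\theta-\theta_0-2(H-h)\log|s^*-t^*|.
\]
By \eqref{R1}, the assumption $L\le n$ and Lemma~\ref{lem:pair},
\[
\theta-\theta_0\le S_\cA(h)-S_\cA(H)+K\le2(H-h)\log r+\log\frac{1-H}{1-h}+K .
\]
Since $r\le|s^*-t^*|$, these two inequalities give $1-h\le KL(1-H)/X^2\le KxL(1-H)$.
The last bound is trivially true for $h\ge H$.
Hence $\mu_n\le1-H^{\inf}\le KxL(1-H)$, which together with \eqref{eq:root} proves item~3.
\end{proof}

\section{Optimality and discussion}\label{sec:opt}

\subsection{Lower bounds on the regular grid}

We return to the setting of Proposition~\ref{prop:BC}: $d=1$ and $T=\{i/n:0\le i<n\}$.
The constants are now absolute, and $\PP_{H,C}$ is the law of the observations.

\begin{proposition}\label{prop:lower}
Let $n\ge3$ and $L\le n/\log^2n$.
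Let $I$ be any interval computed from the observations, and let $|I|$ be its length.
\begin{enumerate}
\item If $\PP_{H,1}(H\in I)\ge1-\alpha$ for all $H$, then for all $H\in(0,1)$ and $\eps>0$
\[
\PP_{H,1}\big(|I|\ge\eps\,\ell_n^{std}(H,\alpha)\big)\ge1-2\alpha-K\eps^{1/4}.
\]
\item If $\PP_{H,C}(H\in I)\ge1-\alpha$ for all $H$ and $C$, then for all $H\in(0,1)$, $C>0$ and $\eps>0$
\[
\PP_{H,C}\big(|I|\ge\eps\,\ell_n^{gen}(H,\alpha)\big)\ge1-2\alpha-K\eps^{1/4}.
\]
\end{enumerate}
\end{proposition}

The proof uses the classical link between the length of an interval and the probability of covering a false value \citep{Pratt}.
We first express the variances in the frequency domain.
For a filter $a$ supported in $T$, put $P_a(\omega)=\sum_{k=0}^{n-1}a_{k/n}e^{ik\omega}$.
Periodizing \eqref{eq:rep} gives
\[
v_a(h)=s_h\int_{-\pi}^\pi|P_a|^2F_h\,d\omega,\qquad
F_h(\omega)=h\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2h},\qquad s_h=n^{-2h}\frac{c_h}h .
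\]
The following estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:spec}
Let $h\in(0,1)$ and $0<|\omega|\le\pi$. Then
\begin{equation}\label{eq:dF}
\partial_h\log F_h(\omega)\ge-K,\qquad|\partial_h\log F_h(\omega)|\le\frac K{h+|\omega|}+2\log\frac\pi{|\omega|}.
\end{equation}
Moreover, if $a$ is a filter supported in $T$ with $\int_{-\pi}^\pi|P_a|^2F_h=1$, then
\begin{equation}\label{eq:chris}
|P_a(\omega)|^2F_h(\omega)\le K\,W_h(\omega),\qquad W_h(\omega)=n+(1-h)\,n\,(n|\omega|)^{1-2h}\ind_{\{|\omega|\le1/n\}} .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume that $\eps\le1/16$.
Put $\delta=L/n$, so that $\sqrt\delta\le1/\log n\le1$.
Let $\Delta=\eps\ell_n^{std}(H,\alpha)$ for item~1 and $\Delta=\eps\ell_n^{gen}(H,\alpha)$ for item~2. In both cases,
\[
\Delta\le\eps(\sqrt{H\delta}+\delta)\le2\eps\sqrt\delta\le\tfrac18,\qquad \Delta\le\eps(1-H)L .
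\]
Let $H'=H+\Delta$ if $H\le1/4$, and $H'=H-\Delta$ otherwise.
Put $\vartheta=\log(C^2s_H)-\log(C'^2s_{H'})$, where $C'$ is chosen as follows.
For item~2, we take $C'$ such that $\vartheta=0$.
For item~1, we take $C'=C=1$ and use $|\partial_h\log s_h|\le K(\log n+1/(1-h))$ together with the definition of $\ell_n^{std}$.
In both cases, $|\vartheta|\le K\eps\sqrt\delta$.

Let $\mathcal D=\EE_{H,C}\log(d\PP_{H,C}/d\PP_{H',C'})$. We claim that
\begin{equation}\label{eq:KL}
\mathcal D\le K\eps L .
\end{equation}
Take a basis $a^1,\dots,a^{n-1}$ of filters on $T$ which is orthonormal for the quadratic form $\int|P_a|^2F_{H'}$ and orthogonal for $\int|P_a|^2F_H$.
Since $B_H(0)=0$, the variables $V^{a^i}$ determine the observations.
They are independent under both laws, and the ratios of their variances are
\[
m_i=\int_{-\pi}^\pi e^{y}\,|P_{a^i}|^2F_{H'}\,d\omega,\qquad\text{where }y=\vartheta+\log(F_H/F_{H'}).
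\]
Hence $2\mathcal D=\sum_i(m_i-1-\log m_i)$.
For fixed $\omega$, the sum $\sum_i|P_{a^i}(\omega)|^2$ is the sum of the squared norms of the two linear forms $a\mapsto\mathrm{Re}\,P_a(\omega)$ and $a\mapsto\mathrm{Im}\,P_a(\omega)$.
By \eqref{eq:chris}, it is at most $KW_{H'}(\omega)/F_{H'}(\omega)$.
Jensen's inequality for the convex function $x\mapsto x-1-\log x$ now gives
\begin{equation}\label{eq:jensen}
\mathcal D\le K\int_{-\pi}^\pi(e^y-1-y)\,W_{H'}\,d\omega .
\end{equation}

\emph{Case $H\le1/4$.}
Here $H'\le1/2$, so $W_{H'}\le2n$.
The first bound in \eqref{eq:dF} gives $y\le K$, so that $e^y-1-y\le Ky^2$.
The second shows that the $L^2(-\pi,\pi)$ norm of $\partial_h\log F_h$ is at most $Kh^{-1/2}$.
By Minkowski's inequality and the bound $H'\le(\sqrt H+\sqrt{\eps\delta})^2$,
\[
\|y\|_{L^2}\le K|\vartheta|+K(\sqrt{H'}-\sqrt H)\le K\sqrt{\eps\delta}.
\]
Thus $\mathcal D\le Kn\eps\delta=K\eps L$.

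\emph{Case $H>1/4$.}
Here $H'\ge1/8$, and \eqref{eq:dF} gives $|y|\le\bar y:=K\eps\sqrt\delta+2\Delta\log(\pi/|\omega|)$.
We have $e^y-1-y\le\min(\bar y^2e^{\bar y},\,e^{\bar y}-1)$.
Since $2\Delta\le1/4$, the first term of $W_{H'}$ contributes at most $Kn\int\bar y^2e^{\bar y}d\omega\le K\eps^2L$ to \eqref{eq:jensen}.
For the second term, put $u=n|\omega|\le1$.
As $\sqrt\delta\log n\le1$, we have $\bar y\le K\eps+2\Delta\log(1/u)$, and the contribution is at most
\[
K\int_0^1\big(e^{K\eps}u^{-2\Delta}-1\big)(2-2H')u^{1-2H'}du
=K\Big(e^{K\eps}\Big(1+\frac\Delta{1-H}\Big)-1\Big)\le K\eps L .
\]
This proves \eqref{eq:KL}.

Let $A=\{H'\notin I\}$, so that $\PP_{H',C'}(A)\le\alpha$.
If $L\le\eps^{-1/2}$, Pinsker's inequality gives $\PP_{H,C}(A)\le\alpha+\sqrt{\mathcal D/2}\le\alpha+K\eps^{1/4}$.
If $L>\eps^{-1/2}$, the entropy inequality gives
\[
L\,\PP_{H,C}(A)\le\mathcal D+\log\EE_{H',C'}e^{L\ind_A}\le K\eps L+\log3,
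\]
so that $\PP_{H,C}(A)\le K\eps^{1/2}$.
In either case, with $\PP_{H,C}$-probability at least $1-2\alpha-K\eps^{1/4}$, the interval $I$ contains both $H$ and $H'$, and then $|I|\ge\Delta$.
\end{proof}

\subsection{Discussion}

\begin{itemize}
\item Let $\alpha\le1/5$, $n\ge n_0$ and $L\le n/\log^2n$.
By Propositions~\ref{prop:std}, \ref{prop:gen} and~\ref{prop:lower}, the smallest possible median length on the regular grid is of exact order $\ell_n^{std}$ or $\ell_n^{gen}$, and one interval attains this order at all $H$ simultaneously.
No other arrangement of $n$ sites in $[0,1]^d$ is worse than the regular grid by more than a factor depending on $d$.
\item For fixed $\alpha$ and $H\le1/\log^2n$, the two orders coincide. In this range, knowing $C$ improves the length by at most a constant factor.
\item The constants must depend on $d$. If the sites are the vertices of a regular simplex, one of them at the origin, then $H$ is not identifiable when $C$ is unknown.
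\item The results concern orders of magnitude. The constants $K$ and $n_0$ produced by the proofs are large, and we make no claim about numerical performance.
Item~1 of Lemma~\ref{lem:region} holds for any families of filters, so these can be tuned without affecting the level.
\item On the regular grid, one may intersect our interval of level $1-\beta$ with the interval of \cite{BC} of level $1-(\alpha-\beta)$, where $\beta$ is a small fixed fraction of $\alpha$.
The result has level $1-\alpha$ and keeps the optimal orders.
At fixed $H$, its asymptotic length exceeds that of Proposition~\ref{prop:BC} by at most a factor which tends to $1$ with $\beta/\alpha\to0$.
\end{itemize}

\appendix

\section{Spectral estimates on the regular grid}\label{app}

We prove Lemma~\ref{lem:spec}. Write $F_h(\omega)=h|\omega|^{-1-2h}+R_h(\omega)$ for $0<|\omega|\le\pi$.

\medskip\noindent
{\bf Proof of \eqref{eq:dF}.}
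For $k\ne0$, we have $\pi|k|\le|\omega+2\pi k|\le3\pi|k|$.
The Riemann zeta function satisfies $\frac12\le h\zeta(1+2h)\le\frac32$. Hence $R_h\asymp1$. Next,
\[
R_h(\omega)=2(2\pi)^{-1-2h}h\zeta(1+2h)+h\sum_{k\ne0}\big(|\omega+2\pi k|^{-1-2h}-|2\pi k|^{-1-2h}\big).
\]
The first term extends smoothly to $h\in[0,1]$.
The terms of the series, and their derivatives in $h$, are bounded by $Kk^{-2}\log(2|k|)$.
So $|\partial_hR_h|\le K$. Now
\[
\partial_h\log F_h=\frac1{h+|\omega|^{1+2h}R_h}+\frac{h|\omega|^{-1-2h}}{F_h}\,2\log\frac1{|\omega|}+\frac{\partial_hR_h}{F_h}.
\]
The last term is bounded, and the middle one lies between $-2\log\pi$ and $2\log(\pi/|\omega|)$.
The first is positive and at most $K/(h+|\omega|)$, because $|\omega|^{2h}\ge h^{2h}\ge e^{-2/e}$ when $|\omega|\ge h$.
This gives \eqref{eq:dF}.

\medskip\noindent
{\bf Proof of \eqref{eq:chris}.}
This is a bound on a Christoffel function, of the kind studied by \cite{MT} for doubling weights.
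We argue directly, since $F_h$ is not integrable and the constant must not depend on $h$.

Write $P=P_a$, and let $\|\omega\|$ be the distance from $\omega$ to $2\pi\mathbb Z$.
The kernel $\Phi(\omega)=\frac1{2\pi}\sum_k\chi(k/n)e^{ik\omega}$ satisfies $P=P*\Phi$.
By Poisson summation, $|\Phi^{(l)}(\omega)|\le Kn^{l+1}(1+n\|\omega\|)^{-3}$ for $l\le2$.

Put $\bar\omega=\max(|\omega|,1/n)$.
For $|\omega'|\le\pi$, we have $|\omega'|\le\bar\omega(1+n\|\omega-\omega'\|)$, and therefore
$F_h(\bar\omega)\le K(1+n\|\omega-\omega'\|)^3F_h(\omega')$.
Since $\int|P|^2F_h=1$, the Cauchy--Schwarz inequality gives
\[
|P^{(l)}(\omega)|^2\le\int_{-\pi}^\pi\frac{|\Phi^{(l)}(\omega-\omega')|^2}{F_h(\omega')}\,d\omega'\le\frac{Kn^{2l+1}}{F_h(\bar\omega)},\qquad l\le2 .
\]
With $l=0$, this proves \eqref{eq:chris} for $|\omega|\ge1/n$.

Let $|\omega|\le1/n$.
We use $P(0)=0$, the case $l=2$ above and the bound $F_h(\omega)\le K(n|\omega|)^{-3}F_h(1/n)$. They give
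\begin{equation}\label{eq:rem}
|P(\omega)-P'(0)\omega|^2F_h(\omega)\le Kn^5\omega^4\,\frac{F_h(\omega)}{F_h(1/n)}\le Kn .
\end{equation}
Integrating over $(0,1/n)$ and using $\int|P|^2F_h=1$, we get $|P'(0)|^2\int_0^{1/n}x^2F_h(x)\,dx\le K$.
Considering the two terms of $F_h$ separately, we deduce that
\[
h|P'(0)|^2\le K(1-h)n^{2-2h}\qquad\text{and}\qquad|P'(0)|^2\le Kn^3 .
\]
Hence $|P'(0)\omega|^2F_h(\omega)\le K(1-h)n(n|\omega|)^{1-2h}+Kn$.
Together with \eqref{eq:rem}, this proves \eqref{eq:chris}. \qed

\end{document}
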